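\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Convergence rates under gradient domination\\ from a single super-martingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

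\begin{document}
\maketitle

\begin{abstract}
Under gradient domination with parameter $\beta$, the last iterate of stochastic gradient descent approaches the optimal value at the rate $o(n^{-\frac{1}{4\beta-1}+\epsilon})$, almost surely and in expectation. This was proved by Weissmann, Klein, Azizian and D\"oring, together with a momentum version and two local versions. We give a short, self-contained proof of all four theorems, for the full range of parameters. Comparing the error with a deterministic threshold produces one explicit non-negative super-martingale. Its paths are bounded, which gives the almost sure rate, and its means are bounded, which gives the rate in expectation. The proof does not distinguish cases in $\beta$ and needs neither the Robbins--Siegmund theorem nor any other martingale convergence theorem.
\end{abstract}

\section{Introduction}

Gradient domination, $\|\nabla f\|\ge c(f-f^\ast)^\beta$, is a standard substitute for convexity in the analysis of stochastic gradient descent (SGD) and stochastic heavy ball (SHB). For $\beta\in[\frac12,1]$ and step sizes $\gamma_n=\Theta(n^{-\theta})$ with $\theta\in(\frac12,1)$, Weissmann, Klein, Azizian and D\"oring \cite{WKAD} showed that $f(X_n)-f^\ast\in o(n^{-p})$, almost surely and in expectation, whenever
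\begin{equation}\label{eq:adm}
0<p<2\theta-1\qquad\text{and}\qquad(2\beta-1)p<1-\theta .
\end{equation}
We call such an exponent $p$ \emph{admissible}. In the variable $\eta=1-p$ used in \cite{WKAD}, this is exactly the range $\max\{2-2\theta,\frac{\theta+2\beta-2}{2\beta-1}\}<\eta<1$, where the fraction is omitted for $\beta=\frac12$. The rates are due to \cite{WKAD}. What this article contributes is a simpler derivation, in three parts:
\begin{enumerate}
\item[(i)] We prove the global theorem for SGD (Theorem~\ref{thm:SGD}) by one computation that covers every $\beta$ and both types of convergence (Lemma~\ref{lem:rate}).
\item[(ii)] We reduce SHB directly to the same lemma (Theorem~\ref{thm:SHB}). For both algorithms the proof works, at no extra cost, under a weaker form of global gradient domination.
\item[(iii)] We obtain the two local results (Theorems~\ref{thm:loc-x} and~\ref{thm:loc-f}) together, by truncating the objective. The truncated objective satisfies the recursion of the lemma, and it also bounds the probability of leaving the good region.
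\end{enumerate}
The four theorems carry the same numbers as in \cite{WKAD}. Table~\ref{tab} compares the proofs.

\begin{table}[htb]
\caption{Ingredients of the original proof and of the present one.}\label{tab}
\centering\small\medskip
\begin{tabular}{@{}lp{6.9cm}p{4.7cm}@{}}
\toprule
\textbf{Step}&\textbf{In \cite{WKAD}}&\textbf{Here}\\\midrule
Non-linear drift&two cases for $\beta$, a maximization, and an auxiliary exponent tuned in two regimes&inequality \eqref{eq:threshold}\\
Almost sure rate&Robbins--Siegmund theorem and a corollary&$\sup_nS_n<\infty$\\
Rate in expectation&a second argument with a deterministic lemma&$\sup_n\E[S_n]<\infty$, same $S_n$\\
Momentum&an estimate quoted from \cite{LY}, then further rate computations&reduction to Lemma~\ref{lem:rate}\\
Localization&ten auxiliary lemmas&Proposition~\ref{prop:local}\\\bottomrule
\end{tabular}
\end{table}

\subsection{Literature Review and Classification of the Proof}

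We begin with rates in expectation, which for linear recursions go back to Chung \cite{Chung}. For general $\beta$ they were obtained by Fontaine et al.\ \cite{FDD} and Fatkhullin et al.\ \cite{FEHK}. Jiang et al.\ \cite{JLMQ} derive them by linearizing the deterministic recursion and applying a generalization of Chung's lemma.

Almost sure rates are usually deduced from the Robbins--Siegmund theorem \cite{RS}, as in Sebbouh et al.\ \cite{SGD21}, Liu and Yuan \cite{LY}, and Karandikar and Vidyasagar \cite{KV}. The closest work to ours is \cite[Lem.~3.1]{WKAD}, which extends this method to $\beta>\frac12$. W\k{e}grzyn \cite{Weg} recently adapted that proof to noise of polynomially varying size. We keep two ideas from these papers: bounding the drift by a linear function \cite{WKAD}, and weighting the error by a power of $n$ \cite{LY}. Adding the tail of a convergent series to obtain a super-martingale is a classical device, closely related to the proof of \cite{RS}. Maximal inequalities have also been used for almost sure rates before, for instance by Neri et al.\ \cite{NPP} and Yang et al.\ \cite[Lem.~5]{YJLY}. Our simplification rests on two choices. We linearize at the target rate and retain only a contraction of size $1/n$, so that nothing has to be tuned. We then prove boundedness rather than convergence, which suffices because the conditions \eqref{eq:adm} are open.

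For the global theorems, known results can be assembled into another proof. W\k{e}grzyn \cite[Lem.~4.9]{Weg} showed by a variational principle that a function with Lipschitz gradient and global gradient domination of parameter $\beta>\frac12$ is constant. The remaining case $\beta=\frac12$ follows from \cite{LY} for the paths and from Chung's lemma for the means. This route consists of three separate arguments, one of which rests on \cite{RS}. It also does not reach the local theorems, where $\beta>\frac12$ does occur. Lemma~\ref{lem:rate} replaces all three arguments and makes no use of this degeneracy.

For SHB we use the auxiliary variables and the Lyapunov function of \cite{LY}, as does \cite{WKAD}, and we prove the required estimate in full. The local analysis of \cite{WKAD} follows Mertikopoulos et al.\ \cite{MHKC}: the recursion is unrolled, and the accumulated noise and the large jumps are controlled on separate families of events. We use the classical method of stopped Lyapunov functions \cite{Kushner} instead, which Ko and Li \cite{KL} also apply to SGD near non-isolated minima.

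\section{Mathematical Background - Smoothness and Gradient Domination}

Throughout, $f:\R^d\to\R$ is continuously differentiable and $f^\ast=\inf f>-\infty$. If $\nabla f$ is $L$-Lipschitz on the segment from $x$ to $x+h$, then integrating along this segment gives the descent inequality
\begin{equation}\label{eq:descent}
f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac L2\|h\|^2 .
\end{equation}
We call $f$ \emph{$L$-smooth} if $\nabla f$ is $L$-Lipschitz on $\R^d$. In that case the choice $h=-\nabla f(x)/L$ shows that
\begin{equation}\label{eq:grad}
\|\nabla f(x)\|^2\le2L(f(x)-f^\ast).
\end{equation}

\begin{definition}
Gradient domination with parameter $\beta\in[\frac12,1]$ and constant $c>0$ holds
\begin{enumerate}
\item \emph{globally} if $\|\nabla f\|\ge c(f-f^\ast)^\beta$ on $\R^d$;
\item \emph{locally in $x^\ast$} if $\|\nabla f\|\ge c|f-f(x^\ast)|^\beta$ on some ball around $x^\ast$;
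\item \emph{locally in $f^\ast$} if $\|\nabla f\|\ge c(f-f^\ast)^\beta$ on $\cB_r^\ast=\{x:f(x)-f^\ast\le r\}$ for some $r>0$.
\end{enumerate}
\end{definition}

For $y\ge0$ we write
\[
\varphi(y)=\min\{y,y^{2\beta}\}.
\]
This function equals $y^{2\beta}$ on $[0,1]$ and $y$ on $[1,\infty)$, so it is $2$-Lipschitz. Global gradient domination implies
\begin{equation}\label{eq:GD}
\|\nabla f(x)\|^2\ge c^2\varphi(f(x)-f^\ast)\quad\text{for all }x\in\R^d,\tag{GD}
\end{equation}
and only this consequence is used in the global theorems.

\begin{example}
Condition \eqref{eq:GD} is not affected by the degeneracy found in \cite{Weg}. The function $f(x)=x^4/(1+x^2)$ has a bounded second derivative and satisfies $f'(x)^2\ge4x^6/(1+x^2)^2$. This is at least $x^6\ge f(x)^{3/2}$ for $|x|\le1$, and at least $x^2\ge f(x)$ for $|x|\ge1$. So \eqref{eq:GD} holds with $\beta=\frac34$, while it fails near $0$ for every smaller $\beta$.
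\end{example}

\subsection{The Stochastic First Order Oracle}

Gradients are observed through $V(x,\zeta)$, where $V$ is a jointly measurable $\R^d$-valued map and $\zeta$ is a random variable. As in \cite{WKAD}, we impose the condition of Khaled and Richt\'arik \cite{KR}.

\begin{assumption}\label{ass:ABC}
There are $A,B,C\ge0$ such that, for every $x$, we have $\E[V(x,\zeta)]=\nabla f(x)$ and
\begin{equation}\label{eq:ABC}
\E[\|V(x,\zeta)\|^2]\le A(f(x)-f^\ast)+B\|\nabla f(x)\|^2+C.\tag{ABC}
\end{equation}
\end{assumption}

For an $L$-smooth function, \eqref{eq:grad} turns this into
\begin{equation}\label{eq:moment}
\E[\|V(x,\zeta)\|^2]\le(A+2LB)(f(x)-f^\ast)+C.
\end{equation}

\subsection{The Two Algorithms}

Starting from a random vector $X_1$, we consider
\begin{align}
X_{n+1}&=X_n-\gamma_nV_{n+1},\tag{SGD}\label{eq:SGD}\\
X_{n+1}&=X_n-\gamma_nV_{n+1}+\nu(X_n-X_{n-1}),\tag{SHB}\label{eq:SHB}
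\end{align}
with $\nu\in[0,1)$ and $X_0=X_1$. Here $V_{n+1}=V(X_n,\zeta_{n+1})$, and $\zeta_{n+1}$ is a copy of $\zeta$ that is independent of $\cF_n=\sigma(X_1,\dots,X_n)$. In all statements below, the step sizes are deterministic and positive, with $\gamma_n=\Theta(n^{-\theta})$ for some $\theta\in(\frac12,1)$.

\section{Convergence Rates from One Super-Martingale}

We need one fact from martingale theory: a non-negative integrable super-martingale has bounded means and almost surely bounded paths. Its short proof is recalled in Appendix~\ref{app:ville}. Since $\varphi(y)\le y^{2\beta}$, the next lemma contains \cite[Lem.~3.1]{WKAD}.

\begin{lemma}\label{lem:rate}
Let $(Y_n)$ be a $[0,\infty)$-valued process adapted to a filtration $(\cF_n)$. Assume that, for some $a>0$, $b\ge0$ and all $n\ge1$,
\begin{equation}\label{eq:rec}
\E[Y_{n+1}\mid\cF_n]\le Y_n-a\gamma_n\varphi(Y_n)+b\gamma_n^2(1+Y_n).
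\end{equation}
Then $Y_n\in o(n^{-p})$ almost surely for every admissible $p$. If $\E[Y_1]<\infty$, then also $\E[Y_n]\in o(n^{-p})$.
\end{lemma}

\begin{proof}
Multiplying the process by $\ind_{\{Y_1\le m\}}$ preserves \eqref{eq:rec}, and these events exhaust the probability space as $m\to\infty$. So we may assume $\E[Y_1]<\infty$, and then every $Y_n$ is integrable by \eqref{eq:rec}.

Fix any admissible $q>p$. By \eqref{eq:adm} there is $N\ge2$ such that, for all $n\ge N$,
\[
b\gamma_n^2\le n^{-1-q}\qquad\text{and}\qquad a\gamma_nn^{-(2\beta-1)q}\ge\frac2n .
\]
For these $n$ and all $y\ge0$ we have
\begin{equation}\label{eq:threshold}
a\gamma_n\varphi(y)\ge\frac2n\,(y-n^{-q}).
\end{equation}
Indeed, the right side is negative if $y<n^{-q}$, and otherwise $\varphi(y)\ge n^{-(2\beta-1)q}y$. Therefore \eqref{eq:rec} gives
\[
\E[Y_{n+1}\mid\cF_n]\le\Big(1-\frac1n\Big)Y_n+3n^{-1-q}.
\]
Multiply by $n^p$. Since $p<1$, we have $n^p(1-\frac1n)\le(n-1)^p$, so
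\[
S_n=(n-1)^pY_n+3\sum_{k\ge n}k^{-1-(q-p)},\qquad n\ge N,
\]
is a non-negative integrable super-martingale. Hence $Y_n\in O(n^{-p})$ almost surely and $\E[Y_n]\in O(n^{-p})$. This holds for every admissible exponent, in particular for one larger than $p$, so $O$ improves to $o$.
\end{proof}

The proof shows what the two conditions in \eqref{eq:adm} mean. A sequence of order $n^{-p}$ loses a fraction of order $1/n$ in each step. The first condition says that the noise adds less than this. The second says that the drift removes more than this as long as the error is above $n^{-p}$.

\section{Convergence under Global Gradient Domination}

The main theorem now follows from a single application of the descent inequality.

\begin{theorem}\label{thm:SGD}
Let $f$ be $L$-smooth and globally gradient dominated with parameter $\beta\in[\frac12,1]$, or more generally $L$-smooth with \eqref{eq:GD}. Let Assumption~\ref{ass:ABC} hold and let $(X_n)$ follow \eqref{eq:SGD}. Then, for every admissible $p$,
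\begin{enumerate}
\item[(i)] $f(X_n)-f^\ast\in o(n^{-p})$ almost surely;
\item[(ii)] $\E[f(X_n)-f^\ast]\in o(n^{-p})$, provided that $\E[f(X_1)]<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $Y_n=f(X_n)-f^\ast$. By \eqref{eq:descent} and unbiasedness, and then by \eqref{eq:GD} and \eqref{eq:moment},
\begin{align*}
\E[Y_{n+1}\mid\cF_n]&\le Y_n-\gamma_n\|\nabla f(X_n)\|^2+\tfrac L2\gamma_n^2\,\E[\|V_{n+1}\|^2\mid\cF_n]\\
&\le Y_n-c^2\gamma_n\varphi(Y_n)+\tfrac L2\gamma_n^2\big((A+2LB)Y_n+C\big).
\end{align*}
Lemma~\ref{lem:rate} gives both claims.
\end{proof}

For $\beta>\frac12$, the choice $\theta=\frac{2\beta}{4\beta-1}$ makes every $p\in(0,\frac1{4\beta-1})$ admissible. For $\beta=\frac12$, any $p\in(0,1)$ is admissible once $\theta$ is close enough to $1$.

The integrability condition in (ii) is implicit in \cite{WKAD}, and it cannot be dropped. For $f(x)=x^2/2$ with exact gradients and $\gamma_n<1$, each $f(X_n)$ is a positive multiple of $f(X_1)$.

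With momentum, only the choice of $Y_n$ changes.

\begin{theorem}\label{thm:SHB}
Theorem~\ref{thm:SGD} also holds when $(X_n)$ follows \eqref{eq:SHB}, for any $\nu\in[0,1)$.
\end{theorem}

Following \cite{LY}, set $\kappa=\frac\nu{1-\nu}$, $\alpha_n=\frac{\gamma_n}{1-\nu}$, $W_n=X_n-X_{n-1}$ and $Z_n=X_n+\kappa W_n$. Since $Z_{n+1}=X_n+\frac1{1-\nu}W_{n+1}$, the iteration becomes
\begin{equation}\label{eq:ZW}
W_{n+1}=\nu W_n-(1-\nu)\alpha_nV_{n+1},\qquad Z_{n+1}=Z_n-\alpha_nV_{n+1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:SHB}]
Put $Q_n=f(Z_n)-f^\ast$ and $Y_n=Q_n+\|W_n\|^2$, so that $Y_1=f(X_1)-f^\ast$. By \eqref{eq:descent} at $Z_n$, Young's inequality and \eqref{eq:grad},
\begin{equation}\label{eq:compare}
f(X_n)-f^\ast\le Q_n+\tfrac1{2L}\|\nabla f(Z_n)\|^2+L\kappa^2\|W_n\|^2\le(2+L\kappa^2)Y_n .
\end{equation}
It is therefore enough to verify \eqref{eq:rec}. Using $2\langle u,v\rangle\ge\|u\|^2-\|u-v\|^2$ and \eqref{eq:GD}, and then $\varphi(Q_n)\ge\varphi(Y_n)-2\|W_n\|^2$, we find
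\[
\langle\nabla f(Z_n),\nabla f(X_n)\rangle\ge\tfrac{c^2}2\varphi(Q_n)-\tfrac{L^2\kappa^2}2\|W_n\|^2\ge\tfrac{c^2}2\varphi(Y_n)-K\|W_n\|^2,
\]
where $K=c^2+L^2\kappa^2/2$. By \eqref{eq:ZW} and convexity, $\|W_{n+1}\|^2\le\nu\|W_n\|^2+\alpha_n^2\|V_{n+1}\|^2$. Adding \eqref{eq:descent} for the step from $Z_n$ to $Z_{n+1}$ yields
\[
\E[Y_{n+1}\mid\cF_n]\le Y_n-\tfrac{c^2}2\alpha_n\varphi(Y_n)+\big(K\alpha_n-(1-\nu)\big)\|W_n\|^2+\big(1+\tfrac L2\big)\alpha_n^2\,\E[\|V_{n+1}\|^2\mid\cF_n].
\]
Each of the last two terms is at most a constant times $\gamma_n^2(1+Y_n)$. For the first this follows from $K\alpha_n-(1-\nu)\le\frac{K^2\alpha_n^2}{4(1-\nu)}$, and for the second from \eqref{eq:moment} and \eqref{eq:compare}. So Lemma~\ref{lem:rate} applies.
\end{proof}

The convention $X_0=X_1$ was used only for the integrability of $Y_1$. Any other $X_0$, once included in $\cF_1$, is covered as well, provided for (ii) that $\E[\|X_1-X_0\|^2]<\infty$.

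\section{Convergence under Local Gradient Domination}\label{sec:local}

When gradient domination is only local, we must also show that the iterates are unlikely to leave the region where it holds. In this section $(X_n)$ follows \eqref{eq:SGD}, and for $\cU\subset\R^d$ we write $\Omega_\cU=\{X_n\in\cU\text{ for all }n\ge1\}$. A set of local minima of level $l$ is called \emph{isolated} if it has a neighbourhood containing no further local minimum of that level.

\begin{theorem}\label{thm:loc-x}
Let $\cX^\ast$ be a non-empty, isolated, compact set of local minima of level $l$. Assume that gradient domination holds locally in each $x^\ast\in\cX^\ast$, with parameters that may depend on $x^\ast$. Let $\nabla f$ be Lipschitz on bounded sets and let Assumption~\ref{ass:ABC} hold. Then there are neighbourhoods $\cU_1\subset\cU$ of $\cX^\ast$, a parameter $\beta\in[\frac12,1]$ and a constant $M>0$, all independent of the step sizes, such that for every admissible $p$:
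\begin{enumerate}
\item[(i)] if $X_1\in\cU_1$, then $\bbP(\Omega_\cU)\ge1-M\sum_{n\ge1}\gamma_n^2$;
\item[(ii)] $|f(X_n)-l|\ind_{\Omega_\cU}\in o(n^{-p})$ almost surely;
\item[(iii)] $\E[|f(X_n)-l|\ind_{\Omega_\cU}]\in o(n^{-p})$.
\end{enumerate}
\end{theorem}

The second version needs neither a minimizer nor compactness.

\begin{theorem}\label{thm:loc-f}
Assume that gradient domination holds locally in $f^\ast$, on $\cB_r^\ast$ and with parameter $\beta\in[\frac12,1]$. On $\cB_r^\ast$, let $f$ be $G$-Lipschitz, let $\nabla f$ be $L$-Lipschitz and let Assumption~\ref{ass:ABC} hold. Then (i)--(iii) of Theorem~\ref{thm:loc-x} hold with this $\beta$, with $l=f^\ast$, $\cU=\{f-f^\ast<r/2\}$ and $\cU_1=\cB_{r/4}^\ast$, and with a constant $M>0$ independent of the step sizes.
\end{theorem}

Given $\delta>0$, claim (i) yields $\bbP(\Omega_\cU)\ge1-\delta$ as soon as $\sum_n\gamma_n^2\le\delta/M$. This is the step size condition of \cite{WKAD}, namely that $\sum_n\gamma_n^2$ be below a fixed multiple of $\delta$. The sets $\cU_1$ and $\cU$ do not depend on $\delta$. These two theorems are the ones that \cite{WKAD} applies to neural networks and to policy gradient methods.

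Both proofs use the function $g$ that equals $f-l$ on a local sublevel set $\cU$ of height $s$, and equals $s$ everywhere else. Because $g$ is bounded, it satisfies a descent inequality on $\cU$ for steps of any length, so large jumps need no probabilistic treatment. Lemma~\ref{lem:rate} applied to $g$ gives the rates, and the expectation of $(g-s/2)_+^2$ bounds the exit probability. The complete argument is in Appendix~\ref{app:local}.

\begin{thebibliography}{99}\small
\bibitem{Chung} K.~L. Chung. On a stochastic approximation method. \emph{Ann. Math. Statist.} 25, 1954.
\bibitem{FEHK} I.~Fatkhullin, J.~Etesami, N.~He and N.~Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka--{\L}ojasiewicz inequality. \emph{NeurIPS}, 2022.
\bibitem{FDD} X.~Fontaine, V.~De~Bortoli and A.~Durmus. Convergence rates and approximation results for SGD and its continuous-time counterpart. \emph{COLT}, 2021.
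\bibitem{JLMQ} L.~Jiang, X.~Li, A.~Milzarek and J.~Qiu. A generalized version of Chung's lemma and its applications. arXiv:2406.05637, 2024.
\bibitem{KV} R.~L. Karandikar and M.~Vidyasagar. Convergence rates for stochastic approximation: biased noise with unbounded variance, and applications. \emph{J. Optim. Theory Appl.} 203, 2024.
\bibitem{KR} A.~Khaled and P.~Richt\'arik. Better theory for SGD in the nonconvex world. arXiv:2002.03329, 2020.
\bibitem{KL} T.~Ko and X.~Li. A local convergence theory for the stochastic gradient descent method in non-convex optimization with non-isolated local minima. arXiv:2203.10973, 2022.
\bibitem{Kushner} H.~J. Kushner. \emph{Stochastic Stability and Control}. Academic Press, 1967.
\bibitem{LY} J.~Liu and Y.~Yuan. On almost sure convergence rates of stochastic gradient methods. \emph{COLT}, 2022.
\bibitem{MHKC} P.~Mertikopoulos, N.~Hallak, A.~Kavis and V.~Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. \emph{NeurIPS}, 2020.
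\bibitem{NPP} M.~Neri, N.~Pischke and T.~Powell. An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation. arXiv:2504.12922, 2025.
\bibitem{RS} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 233--257. Academic Press, 1971.
\bibitem{SGD21} O.~Sebbouh, R.~M. Gower and A.~Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. \emph{COLT}, 2021.
\bibitem{Ville} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem{Weg} P.~W\k{e}grzyn. Convergence rate of stochastic gradient descent under {\L}ojasiewicz type condition and polynomially controlled noise. arXiv:2610.23386, 2026.
\bibitem{WKAD} S.~Weissmann, S.~Klein, W.~Azizian and L.~D\"oring. Almost sure convergence rates of stochastic gradient methods under gradient domination. arXiv:2405.13592, 2024.
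\bibitem{YJLY} Z.~Yang, L.~Jiang, T.~Liu and M.-C. Yue. An error bound-based convergence analysis framework for a class of randomized algorithms. arXiv:2603.17438, 2026.
\end{thebibliography}

\appendix

\section{Auxiliary Result on Super-Martingales}\label{app:ville}

\begin{lemma}[Ville \cite{Ville}]
If $(S_n)_{n\ge N}$ is a non-negative integrable super-martingale, then $\E[S_n]\le\E[S_N]$ for all $n\ge N$, and $\sup_nS_n<\infty$ almost surely.
\end{lemma}

\begin{proof}
The first claim follows by taking expectations. For $\lambda>0$, let $T$ be the first $n\ge N$ with $S_n>\lambda$. The stopped process is again a super-martingale, so $\lambda\bbP(T\le n)\le\E[S_{n\wedge T}]\le\E[S_N]$. Let $n\to\infty$ and then $\lambda\to\infty$.
\end{proof}

\section{Proofs of Section~\ref{sec:local}}\label{app:local}

Both theorems are instances of the following statement.

\begin{proposition}\label{prop:local}
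Let $\cO\subset\R^d$ be open, let $l\in\R$ and $s>0$, and put
\[
\cU=\{x\in\cO:f(x)-l<s\},\qquad\cU_1=\{x\in\cO:f(x)-l\le s/2\}.
\]
Assume that there are $\beta\in[\frac12,1]$ and $c,G,L,\sigma,\rho>0$ such that:
\begin{enumerate}
\item[(a)] on $\cO$ we have $f\ge l$ and $c(f-l)^\beta\le\|\nabla f\|\le G$, the gradient is $L$-Lipschitz, and the oracle is unbiased with $\E[\|V(x,\zeta)\|^2]\le\sigma^2$;
\item[(b)] $x+h\in\cO$ whenever $x\in\cU$ and $\|h\|<\rho$.
\end{enumerate}
Then (i)--(iii) of Theorem~\ref{thm:loc-x} hold, with $M$ depending only on $s,G,L,\sigma,\rho$.
\end{proposition}

\begin{proof}
\emph{Truncation.} Define $g:\R^d\to[0,s]$ by $g=f-l$ on $\cU$ and $g=s$ elsewhere. Put $K=\max\{\frac L2,\,G^2,\,\frac s{\rho^2}+\frac G\rho,\,\frac{s^2}{\rho^2}\}$. For all $x\in\cU$ and all $h\in\R^d$,
\begin{equation}\label{eq:g}
g(x+h)-g(x)\le\langle\nabla f(x),h\rangle+K\|h\|^2,\qquad|g(x+h)-g(x)|^2\le K\|h\|^2 .
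\end{equation}
Indeed, if $\|h\|<\rho$, then the segment from $x$ to $x+h$ lies in $\cO$, where $g=\min\{f-l,s\}$, and \eqref{eq:g} follows from \eqref{eq:descent} and $\|\nabla f\|\le G$. If $\|h\|\ge\rho$, it follows from $|g(x+h)-g(x)|\le s$ and $|\langle\nabla f(x),h\rangle|\le G\|h\|^2/\rho$.

Let $\tau=\inf\{n\ge1:X_n\notin\cU\}$ and $\Delta_n=g(X_{n+1})-g(X_n)$. On the event $\{\tau>n\}\in\cF_n$, we apply \eqref{eq:g} with $x=X_n$ and $h=-\gamma_nV_{n+1}$. By (a), this gives
\begin{equation}\label{eq:Delta}
\E[\Delta_n\mid\cF_n]\le-c^2\gamma_n\varphi(g(X_n))+K\sigma^2\gamma_n^2,\qquad\E[\Delta_n^2\mid\cF_n]\le K\sigma^2\gamma_n^2 .
\end{equation}

\emph{Claim (i).} The function $\psi(t)=(\max\{t-s/2,0\})^2$ has a $2$-Lipschitz derivative, so $\psi(t+\Delta)\le\psi(t)+\psi'(t)\Delta+\Delta^2$. Moreover, $0\le\psi'\le s$ on $[0,s]$. By \eqref{eq:Delta}, the stopped process $H_n=\psi(g(X_{n\wedge\tau}))$ therefore satisfies
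\[
\E[H_{n+1}]\le\E[H_n]+(s+1)K\sigma^2\gamma_n^2 .
\]
If $X_1\in\cU_1$, then $H_1=0$, while $H_n=s^2/4$ on $\{\tau\le n\}$. Hence
\[
\bbP(\tau\le n)\le\frac4{s^2}\E[H_n]\le\frac{4(s+1)K\sigma^2}{s^2}\sum_{k\ge1}\gamma_k^2 .
\]
Since $\Omega_\cU=\{\tau=\infty\}$, letting $n\to\infty$ proves (i).

\emph{Claims (ii) and (iii).} The bounded process $Y_n=g(X_n)\ind_{\{\tau>n\}}$ satisfies $Y_{n+1}\le Y_n+\Delta_n\ind_{\{\tau>n\}}$, because $g\ge0$. So \eqref{eq:Delta} implies \eqref{eq:rec}. As $|f(X_n)-l|\ind_{\Omega_\cU}\le Y_n$, both claims follow from Lemma~\ref{lem:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loc-x}]
Around each $x^\ast\in\cX^\ast$, choose an open ball on which its gradient domination inequality holds, on which $0\le f-l\le1$, and which contains no local minimum of level $l$ outside $\cX^\ast$. Finitely many of these balls cover $\cX^\ast$. Let $\mathcal N$ be their union, $\beta$ the largest of their parameters and $c$ the smallest of their constants. Then $\|\nabla f\|\ge c(f-l)^\beta$ on $\mathcal N$. A point of $\mathcal N$ with $f=l$ is a local minimum, so $f>l$ on $\mathcal N\setminus\cX^\ast$.

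Write $D(x)$ for the distance from $x$ to $\cX^\ast$. Choose $\rho>0$ with $\{D\le2\rho\}\subset\mathcal N$, and set
\[
\cO=\{D<2\rho\},\qquad s=\min\{f(x)-l:\rho\le D(x)\le2\rho\}.
\]
By compactness, $s>0$. The definition of $s$ forces $\cU\subset\{D<\rho\}$, which gives (b). Since $\cO$ is bounded, $f$ and $\nabla f$ are bounded on $\cO$ and $\nabla f$ is Lipschitz there. Together with Assumption~\ref{ass:ABC}, this gives (a). Finally, $\cU_1$ is a neighbourhood of $\cX^\ast$ by continuity, and Proposition~\ref{prop:local} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loc-f}]
We may assume $G>0$. Take $\cO=\{f-f^\ast<r\}$, $l=f^\ast$, $s=r/2$ and $\rho=r/(2G)$. Then (a) holds for any $\sigma>0$ with $\sigma^2\ge Ar+BG^2+C$. If a segment starting at $x\in\cU$ first leaves $\cO$ at a point $y$, then $f(y)-f^\ast=r$, so $r/2<f(y)-f(x)\le G\|y-x\|$. Thus $\|y-x\|>\rho$, which proves (b), and Proposition~\ref{prop:local} applies.
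\end{proof}

\end{document}
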